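\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\begin{center}
\textbf{\Large Codes for a non-symmetric ternary channel\\[1mm] in the Plotkin range}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
The papers \cite{BG,BGR} study a ternary channel that models memory cells whose two
extreme levels are never confused. Error correction on this channel is governed by the
$d_1$-distance. Tolhuizen \cite{Tol} bounded the largest size $T(n,d)$ of a code of length $n$
and minimum $d_1$-distance $d$. His Plotkin-type theorem states that
\begin{equation}\label{old}
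T(n,d)\le \frac{d}{d-n}\quad(d>n),\qquad T(d,d)\le 2d+\tfrac12+\sqrt{2d+\tfrac14}.
\end{equation}

Here we determine $T(n,d)$ to within one word whenever $d-n$ exceeds an absolute constant.
In that range we obtain the exact value for every even $d$, and for odd $d$ unless the
remainder of $d+1$ modulo $2(d-n)+1$ is below another absolute constant. No conjecture is
assumed. Under the Hadamard conjecture, the case $4\mid d$ would follow from Levenshtein's
theorem on binary codes (see \cite[Ch.~2]{MS} and \cite{dLG}). The main point is therefore the
other three residue classes. There, for fixed $d-n$, binary codes fall short by a number of words
linear in $n$. We also replace the second bound in (\ref{old}) by $2d+1$ for even $d$ and by $d+2$
for odd $d$; both values are attained infinitely often. Finally, at fixed relative distance and
weight, we gain a factor of order $n$ in the Gilbert-Varshamov bound of \cite{Tol} whenever the
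relative weight is below one and that bound has positive exponent.

We now fix our notation. Let $Q=\{-1,0,1\}$ and $d_1(x,y)=\sum_i|x_i-y_i|$. Then $T(n,d)$ is the
largest size of a subset of $Q^n$ with all mutual distances at least $d$. A vector or matrix is
{\em binary} if its entries are $\pm1$, and a binary vector is {\em balanced} if its sum is zero.
We write $I$, $J$ and $\one$ for the identity matrix, the all-one matrix and the all-one column,
$e_x$ for a unit vector, and $\Sigma A$ for the sum of the entries of $A$.

We list words as the rows of an $M\times n$ matrix $X$. Let $D(X)$ be the matrix of their
distances, and let $X^\circ$ be the $0,1$-matrix marking the zeros of $X$. Checking one coordinate
shows that
\begin{equation}\label{gram}
G(X):=nJ-D(X)=XX^T+X^\circ X^{\circ T}.
\end{equation}
The {\em parity} of a word is the parity of its number of zeros. Two words have even distance
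precisely when they have the same parity.

We use three known families of matrices.
\begin{itemize}
\item For every odd prime power $q$, Paley's construction \cite[Ch.~2]{MS} gives a $q\times q$
matrix $R_q$ with zero diagonal, other entries $\pm1$, zero row and column sums, and
$R_qR_q^T=qI-J$.
\item A {\em conference matrix} is a square matrix with zero diagonal, other entries $\pm1$, and
orthogonal rows. Bordering $R_q$ gives one of order $q+1$. Skew-symmetric ones of order $2^\ell$ are
given by $C_0=(0)$ and
$C_{\ell+1}=\left(\begin{smallmatrix}C_\ell&C_\ell+I\\ C_\ell-I&-C_\ell\end{smallmatrix}\right)$.
\item There is an absolute constant $c$, which we take divisible by $4$, such that a binary
$s\times N$ matrix $H(s,N)$ with orthogonal rows exists whenever $4\mid N$ and $N\ge cs$. This follows
from work of de Launey and Gordon and of Graham and Shparlinski; see \cite[Theorem~A]{dLL}, and
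\cite{You} for a recent stronger result. By negating rows, we make the first column of $H(s,N)$
equal to $\one$.
\end{itemize}

\section{Plotkin bound}
Theorem~\ref{main} is our main result. Its second part is proved in Section~\ref{sec:attain}.

\begin{theo}\label{main}
There are absolute positive constants $\varepsilon,j_0,r_0$ with the following property. Let
$n<d\le 2n$ and $j=d-n$, and define integers $m\geq1$ and $r$ by
\begin{align*}
d&=2jm+r, & 0&\le r<2j, &&\text{if $d$ is even},\\
d+1&=(2j+1)m+r, & 0&\le r\le 2j, &&\text{if $d$ is odd}.
\end{align*}
{\rm(a)} We have $T(n,d)\le 2m$. We have $T(n,d)\le 2m-1$ if $r=0$, $m\ge2$ and $4\nmid d$, and
also if $d$ is odd, $r\le2$ and $j\le\varepsilon m$.\\
{\rm(b)} Let $j\ge j_0$. Then $T(n,d)\ge 2m-1$. Moreover, $T(n,d)=2m$ in each of the following cases:
$4\mid d$; \ $d$ is even and $r>0$; \ $d$ is odd and $r\ge r_0$.
\end{theo}

We define the {\em target} $D^*$, a matrix of order $M$ with zero diagonal. For even $d$, all its
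other entries equal $d$. For odd $d$, we split the indices into two classes of sizes
$\lceil M/2\rceil$ and $\lfloor M/2\rfloor$, and take $d+1$ within a class and $d$ between the classes.
For an integer $\mu\ge1$, let $r(\mu)=d-2j\mu$ if $d$ is even and $r(\mu)=d+1-(2j+1)\mu$ if $d$ is odd.
Thus $r(m)=r$ and $r(m+1)<0$. Direct computation gives
\begin{equation}\label{target}
\begin{aligned}
(nJ-D^*)\one&=r(\mu)\one &&\text{if } M=2\mu,\\
\Sigma(nJ-D^*)&=n+2(\mu-1)r(\mu) &&\text{if } M=2\mu-1.
\end{aligned}
\end{equation}

\noindent{\bf Proof of Theorem~\ref{main}(a).}
Let $X$ list a code with $M$ words. For odd $d$, words of equal parity are at distance at least $d+1$.
Hence in all cases $\Sigma D(X)\ge\Sigma D^*$. If column $i$ has $z_i$ zeros and sum $s_i$, then
$z_i+s_i\equiv M \pmod 2$, and (\ref{gram}) gives
\begin{equation}\label{count}
\sum_{i=1}^n(z_i^2+s_i^2)=\Sigma G(X)\le\Sigma(nJ-D^*).
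\end{equation}
For $M=2m+1$, the left side is at least $n$ and the right side is less than $n$. So $T(n,d)\le2m$.

From now on let $M=2m$. If $r=0$, then (\ref{count}) shows that $X$ is binary and that
$\Sigma D(X)=\Sigma D^*$. For odd $d$ this is impossible, as all distances are then at least $d+1$. For
even $d$, all distances equal $d$. The three distances between three binary words add up to a multiple
of $4$, so $m\geq 2$ forces $4\mid d$.

Now let $d$ be odd and $r\le2$. We may assume that $m$ is large, since $1\le j\le\varepsilon m$. Let there
be $a$ even and $b$ odd words. Write $D(X)=D'+E$, where $D'$ is defined like $D^*$ from the two parity
classes. Then $E\ge0$ entrywise, and
\[ \sum_i(z_i^2+s_i^2)+\Sigma E+\tfrac12(a-b)^2=Mr\le 4m. \]
So $a$ and $b$ equal $m+O(\sqrt m)$. As $z_i^2+s_i^2\ge2z_i$, the code contains at most $2m$ zeros. Hence
the set $A$ of words without zeros and the set $B$ of words with one zero each have at least
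$m/2-O(\sqrt m)$ elements. By the Cauchy-Schwarz inequality, the zeros of the words in $B$ occupy at least
$|B|^2/(4m)=\Omega(m)$ columns. For each such column $i$, choose $y_i\in B$ having its zero there.

If $x,x'\in A$ are distinct and $E$ vanishes on $\{x,x',y_i\}$, then adding the three distances gives
$2+|x_i-x'_i|\equiv 3d+1\pmod 4$. So $x_ix_i'$ has the same value for all but $O(m^2)$ triples $(x,x',i)$.
It follows that $\sum_i(\sum_{x\in A}x_i)^2=\Omega(m^3)$, and so $XX^T$ has an eigenvalue $\Omega(m^2)$. On the
other hand,
\[ XX^T=(d+1)I-jJ-(J_a\oplus J_b)-X^\circ X^{\circ T}-E, \]
so every eigenvalue is at most $d+1+\Sigma E=O(jm)$. This is a contradiction if $\varepsilon$ is small
enough. \eop

For $d=n$, we combine parity with Rankin's argument for vectors at obtuse angles \cite{Ran}.

\begin{theo}\label{diag}
For even $n$, we have $T(n,n)\le 2n+1$, with equality if and only if a Hadamard matrix of order $n$ exists.
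If $n-1$ is a prime power congruent to $1$ modulo $4$, then $T(n,n)=2n$.\\
For odd $n$, we have $T(n,n)\le n+2$, with equality if $n$ is a prime power or a Hadamard matrix of order
$n+1$ exists.
\end{theo}
\pf By (\ref{gram}), distinct codewords have non-positive inner product. Join two nonzero codewords if their
inner product is negative. Different components of this graph span orthogonal spaces. By the Perron-Frobenius
theorem, the Gram matrix of a component has nullity at most one. So a component with $t$ words has rank at least
$\max(1,t-1)\ge t/2$, and there are at most $2n$ nonzero words.

If the zero word is in the code, then all other words are binary. A code of size $2n+1$ therefore consists of the
zero word and $n$ mutually orthogonal pairs of opposite binary words, which gives a Hadamard matrix. Conversely,
every Hadamard matrix gives such a code. In the prime power case there is no Hadamard matrix of order $n$, and the
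rows of a conference matrix and their negatives give $2n$ words.

For odd $n$, nonzero words of equal parity are at distance at least $n+1$, so they are joined. Hence there are at most
two components, and at most one if the zero word is present. Either way there are at most $n+2$ words. For equality,
take the rows of $R_n$ together with $\pm\one^T$. Alternatively, delete the all-one column of a normalized Hadamard
matrix of order $n+1$ and add the zero word. \eop

\section{Binary codes with prescribed distances}
Each of our codes has a ternary part, which corrects the distances modulo $4$, and a binary part. This section provides
the binary part.

For a set $S$ of indices, let $\cut(S)$ be the $0,1$-matrix marking the pairs separated by $S$. A symmetric integer matrix
$G$ with constant diagonal $n$ is {\em consistent} if $nJ-G\equiv2\cut(S)\pmod4$ for some $S$. Equivalently,
\begin{equation}\label{triple}
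G_{xy}+G_{yz}+G_{zx}\equiv-n\pmod 4
\end{equation}
for all $x,y,z$, not necessarily distinct. The consistent matrices form an additive group, which contains $XX^T$ for every
binary $X$. A consistent matrix with zero row sums is {\em admissible}. For matrices of order $M$, we put
\[ L=2\lceil M/2\rceil I-J. \]

A {\em layout} is a partition of the $M$ indices into $k\ge0$ {\em blocks}, each identified with $\{1,\dots,g\}$, and a
remainder $U$. The blocks and $U$ are its {\em parts}. A set, vector or matrix is {\em uniform} if it is invariant under all
permutations of the blocks. A symmetric integer matrix is {\em $\beta$-tame} if, for a layout with $g,|U|\le\beta$,
\begin{itemize}
\item it is uniform, and its $g\times g$ submatrix between two distinct blocks has constant diagonal;
\item its entries have absolute value at most $\beta M$, and at most $\beta$ between different parts.
\end{itemize}
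We may {\em coarsen} a layout by uniting blocks in equal groups of bounded size and moving a bounded number of blocks to $U$.
This preserves tameness, with a larger constant.

The next theorem is proved in Appendix~A. It is essential that its threshold does not depend on $M$.

\begin{theo}\label{real}
For every $\beta$ there is a $j(\beta)$ with the following property. Let $G$ be admissible of even order, and let $G-jL$ be
$\beta$-tame for an integer $j\ge j(\beta)$. Then $G=XX^T$ for a binary matrix $X$.
\end{theo}

\begin{cor}\label{ineq}
Let $G$ be consistent of order $M\ge2$, with diagonal $n$, and let $\rho=G\one$. Let $G-jL$ be $\beta$-tame, where the integer $j$ is
sufficiently large in terms of $\beta$. Suppose that either\\
{\rm(i)} $M$ is even and $0\le\rho_x\le2\rho_y$ for all $x,y$; or\\
{\rm(ii)} $M$ is odd, $\Sigma G\ge n-4$, and $|\rho_x-j|\le\beta$ for all $x\notin U$.\\
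Then there is a binary $M\times n$ matrix $X$ with $XX^T\le G$ entrywise.
\end{cor}
\pf Write $nJ-G\equiv2\cut(S)\pmod 4$. Modulo $4$, we have $\rho_x\equiv Mn-2|S|$ for $x\notin S$, and
$\rho_x\equiv Mn-2(M-|S|)$ for $x\in S$. Also,
\begin{equation}\label{eight}
\Sigma G\equiv M^2n-4|S|(M-|S|)\pmod 8.
\end{equation}

(i) Coarsen the layout so that each block consists of four old blocks and $|U|\ge\min(4,M)$. The numbers $\rho_x$ are even,
congruent modulo $4$, and $O(M)$. If they are $2$ modulo $4$, choose a uniform binary column $v$ that is balanced on each block and
has sum $2$. Set it aside as a column of $X$, and replace $G$ by $G-vv^T$, with $n$, $\rho$ and $S$ changed accordingly.

In either case, the numbers $\rho_x/4$ are now integers in an interval $[t,2t+1]$, for an integer $t\ge0$. Their sum over a block is even,
because of the coarsening. Their total is even by (\ref{eight}), because $Mn/2+|S|$ is even. So on each part they have even sum, and
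none exceeds the sum of the others (for $M=2$ they are equal). They are therefore the degrees of a loopless multigraph on that part.
Take the same multigraph on each block, and subtract four times the adjacency matrices from $G$. The result satisfies the hypotheses of
Theorem~\ref{real}.

(ii) By (\ref{eight}), $\Sigma G-n=8t$ for an integer $t$. The hypotheses give $0\le t=O(M)$. Coarsen so that $|U|\ge2$, and subtract $4t$
from one symmetric pair of off-diagonal entries in $U$. Now $\Sigma G=n$. Add one index to $U$, and form the matrix
\[ \begin{pmatrix}G&-G\one\\-\one^TG&n\end{pmatrix}. \]
It has zero row sums, and it is consistent by the congruences for $\rho_x$. It differs from $jL$ by a tame matrix, by the assumption on
$\rho_x-j$. Apply Theorem~\ref{real} and delete the last row. \eop

\section{Constructions using the symbol zero}
We start from two matrices with few zeros. The second one is the key to odd distances.

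\begin{prop}\label{Z}
For every $k\ge1$ there are ternary matrices $Z_2$ and $Z_3$, each with $2k$ rows, $O(k)$ columns and at most one zero per column, with the
following properties.\\
{\rm(a)} The length of $Z_2$ is $2$ modulo $4$. Its rows are orthogonal, and each has one zero and sum $1$.\\
{\rm(b)} The length of $Z_3$ is divisible by $4$. It has $k$ rows with no zeros and sum $0$, and $k$ rows with three zeros and sum $-1$. Rows of
the same kind are orthogonal, and rows of different kinds have inner product $-1$.
\end{prop}
\pf For (a), take $2k$ rows of $(R_q,\one)$, where $q$ is the least power of $5$ with $q\ge2k$. Part (b) is proved in Appendix~B. \eop

By (\ref{count}), the columns of our codes must be almost balanced. The next construction achieves this.

\begin{prop}\label{seed}
Let $M\ge2$ and $4\nmid d$. There are a layout, a uniform choice of $D^*$, and a ternary $M\times n_0$ matrix $X_0$ such that, with absolute
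constants,\\
{\rm(a)} $G(X_0)$ is $O(1)$-tame;\\
{\rm(b)} $D^*-D(X_0)\equiv2\cut(S)\pmod4$ for some $S$;\\
{\rm(c)} the row sums of $G(X_0)$ are $O(1)$ outside $U$, and also in $U$ if $M$ is even;\\
{\rm(d)} if $M$ is odd, then $\Sigma G(X_0)\le n_0+4$.
\end{prop}
\pf Take $k=\lfloor M/8\rfloor$ blocks of size $8$. For odd $d$, put the first four indices of each block in one class of $D^*$ and the last four in
the other, and split $U$ as evenly as possible.

{\em Step 1: the words in the blocks.} This step is omitted if $k=0$. We expand $Z\in\{Z_2,Z_3\}$, of length $N$, to a matrix $\hat Z$ with $M$ rows.
Consider the circulant matrix of order $5$ with first row
\[ (0,1,-1,-1,1)\ \text{ if } Z=Z_2,\qquad (0,1,1,-1,-1)\ \text{ if } Z=Z_3. \]
Let $A$ consist of its first four rows, and let $\alpha$ be its last row. All rows have sum zero, and $\one^TA=-\alpha$. The distances between rows of $A$
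equal $6$ in the first case, and $4$ or $8$ in the second. Let $b_1,b_2,b_3$ be orthogonal balanced columns of length $4$, and form the $4\times15$ matrices
\[ \hat A=(A,A,A),\qquad B=(b_1\one^T,b_2\one^T,b_3\one^T). \]
Then $\hat AB^T=0$ and $BB^T=5(4I-J)$, and the rows of $B$ are at distance $20$.

Replace each entry $\pm1$ of $Z$ by $\pm B$, and each zero by $\hat A$. Each block receives the eight rows arising from two rows of $Z$; for $Z_3$, these are a
row without zeros followed by a row with zeros. Fill $U$ with $\lfloor|U|/2\rfloor$ pairs of rows $\pm\one^T$. If $M$ is odd, let the last row $\eta$ consist of
repetitions of $\alpha$, with its zero replaced by $1$.

The distances between words arising from different rows $z,z'$ of $Z$ are the entries of $15NJ-5\langle z,z'\rangle(4I-J)$. They are congruent to
$\langle z,z'\rangle-N$ modulo $4$. For words arising from one row with $t$ zeros, the distance is $20(N-t)$ plus $3t$ times a distance in $A$. So outside $U$,
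all distances in $\hat Z_2$ are $2$ modulo $4$, while those in $\hat Z_3$ are $0$ within a class and $3$ between the classes. We start with
\[ X_0=\hat Z_2,\quad X_0=\hat Z_3,\quad X_0=(\hat Z_2,\hat Z_3)\qquad\text{for } d\equiv2,\ 3,\ 1 \pmod 4, \]
respectively. Then $D(X_0)\equiv D^*\pmod4$ outside $U$.

A row in $U$ repeats some row $v$ of length $15$. Its inner products with the words arising from a row $z$ with $t$ zeros form the vector
$(z\one)Bv^T+t\hat Av^T$, which is bounded and depends only on the kind of $z$. Words in the same position of different blocks are orthogonal. This gives (a).

Leaving out $\eta$, the column sums in a group of $15$ columns are $-(\alpha,\alpha,\alpha)$ if the group contains $\hat A$, and zero otherwise. As
$(\alpha,\alpha,\alpha)$ is orthogonal to $\one$ and to the rows of $B$, we get (c). For odd $M$, including $\eta$ gives $z_i^2+s_i^2=1$ in every column, so
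$\Sigma G(X_0)=n_0$.

{\em Step 2: the words in $U$.} A {\em simple column at} $u\in U$ is a uniform column that is balanced on every block and has its only zero at $u$. We append
$O(1)$ simple columns, which preserves (a) and (c). All but at most one of them will have sum $0$ or $\pm1$, and hence sum $0$ if $M$ is odd.

Let $E=D^*-D(X_0)$. Modulo $2$, the matrix $E$ is a cut that vanishes outside $U$, so it equals $\cut(U')$ for some $U'\subseteq U$. Append one simple column at each
$u\in U'$. Now $E$ is even. Consider the graph with adjacency matrix $E/2$ modulo $2$. We have to turn it into a cut, so we work modulo cuts. Outside $U$ it is the
cut of a uniform set. We may thus assume that it is uniform and that all its edges meet $U$. Unite the blocks in pairs. Then each $u\in U$ has an even number of
neighbours in each block.

Let $W$ be a uniform set with $u\notin W$. Append two simple columns at $u$ that differ exactly on $W$. Together they add $2$ to every distance from $u$, and they add
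$2\cut(W)$ modulo $4$ to the other distances. Up to $\cut(W\cup\{u\})$, this switches precisely the edges from $u$ to $W$. If $W$ meets each part in a set of even size, we
can choose the columns balanced on these sets, and with sum $0$ or $\pm1$.

In this way we first remove all edges between $U$ and the blocks. Next, sets $W\subseteq U$ of size two allow us to switch any path of length two in $U$, and hence to
remove any two edges. If a single edge $\{u,u'\}$ remains, we use $W=\{u'\}$. For odd $M$, these last two columns can be given sums $0$ and $\pm2$. This proves (b) and (d).
\eop

\section{Attaining the Plotkin bound}\label{sec:attain}
\noindent{\bf Proof of Theorem~\ref{main}(b).}
Let $c_1\ge1$ bound the absolute values of the row sums in Proposition~\ref{seed}(c), and put $r_0=3c_1$. We keep $m$ and $d$ fixed, and use only that $r=r(m)\ge0$.
Decreasing $n$ by one increases $j$ by one and decreases $r(m)$ by $2m$. As a code can always be lengthened, we may assume that $r<r_0+2m$, without changing the case we are in.

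Let $M\in\{2m-1,2m\}$. For a ternary $M\times n_0$ matrix $X_0$, specified below, put
\[ G=nJ-D^*-G(X_0)=(n-n_0)J-\bigl(D^*-D(X_0)\bigr),\qquad \rho=G\one. \]
The matrix $nJ-D^*-jL$ has diagonal $d-2jm=O(M)$. Its other entries are $0$, except that for odd $d$ they are $-1$ within a class. Hence, in each case below, $G$ is consistent and
$G-jL$ is tame with an absolute constant. If (i) or (ii) of Corollary~\ref{ineq} holds, then for $j\ge j_0$ there is a binary matrix $X_1$ with $n-n_0$ columns and $X_1X_1^T\le G$.
The matrix $X=(X_0,X_1)$ then has length $n$ and satisfies $D(X)\ge D^*$, so that $T(n,d)\ge M$.

{\em Case 1: $4\mid d$.} Take $M=2m$ and $n_0=0$. By (\ref{target}), $\rho=r\one$, so (i) holds.

{\em Case 2: $d\equiv2\pmod4$ and $r\ge2$.} Take $M=2m$. Let $X_0$ consist of $m$ rows of $Z_2$ (for $k=m$) and their negatives, with the opposite pairs as blocks. Its distances are
$n_0$ and $2n_0-2$, and both are $2$ modulo $4$. The matrix $G(X_0)$ is block diagonal with row sums $2$. So $\rho=(r-2)\one$, and (i) holds.

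{\em Case 3: $d$ is odd and $r\ge r_0$.} Take $M=2m$, and $X_0$ from Proposition~\ref{seed}. Then $|\rho_x-r|\le c_1\le r/3$ for all $x$, so (i) holds.

{\em Case 4: $4\nmid d$ and $r<r_0$.} We may assume that $m\ge2$. Take $M=2m-1$, and $X_0$ from Proposition~\ref{seed}. By (\ref{target}),
\[ \Sigma G\ge n+2(m-1)r-n_0-4\ge (n-n_0)-4. \]
Each row sum of $nJ-D^*$ is $j+r$ or $j+r+1$, so $\rho_x=j+O(1)$ outside $U$. Thus (ii) holds. \eop

\section{Gilbert-Varshamov bound}
Let $Q^n_w$ be the set of words with $w$ nonzero entries, and let $V(n,d-1,w)$ be the number of its words within distance $d-1$ of a given one. Theorem~3 of \cite{Tol} states that
$T(n,d)\ge|Q^n_w|/V(n,d-1,w)$. The method of Jiang and Vardy \cite{JV}, with a concentration argument in the style of \cite{KLT}, carries over to this setting.

\begin{theo}\label{gv}
Fix $0<\omega<1$ and $0<\delta<\omega(2-\omega)$, and let $w=\lfloor\omega n\rfloor$ and $d=\lceil\delta n\rceil$. There is a constant $c'=c'(\omega,\delta)>0$ such that, for all large $n$,
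\[ T(n,d)\ge c'n\,\frac{|Q^n_w|}{V(n,d-1,w)}. \]
\end{theo}
\pf Join two words of $Q^n_w$ if their distance is less than $d$. This graph is regular, and its degree $\Delta=V(n,d-1,w)-1$ is exponential in $n$. By \cite{AKS}, if every neighbourhood spans at most
$\Delta^2/f$ edges, where $2\le f\le\Delta^2$, then the chromatic number is $O(\Delta/\log f)$. So it suffices to show that two independent random neighbours $y,y'$ of a word $x$ are adjacent with probability
$e^{-\Omega(n)}$.

Say that $y$ has type $(\gamma,\sigma)$ if, on the support of $x$, it has $\gamma n$ zeros and $\sigma n$ entries opposite to those of $x$. Then $d_1(x,y)=2(\gamma+\sigma)n$. The exponent of the number of such words is an
entropy, which is continuous and strictly concave in the type. On $\gamma+\sigma\le\delta/2$, its maximum is attained at
\[ \gamma=p+\delta/2-\sqrt{p^2+\delta^2/4},\qquad \sigma=\delta/2-\gamma, \]
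where $p=1-\omega$; see \cite[Sec.~6]{Tol}. So, except with probability $e^{-\Omega(n)}$, the types of $y$ and $y'$ lie in any prescribed neighbourhood of this point.

Put $\lambda=1-(\delta-\gamma)/\omega$ and $\mu=1-\gamma/(\omega p)$. Both decrease strictly from $1$ to $0$ as $\delta$ runs from $0$ to $\omega(2-\omega)$. We have $\delta=1-p^2-\omega\lambda-\omega p\mu$. By (\ref{gram}),
two independent words of the maximizing type have expected relative distance
\[ 1-\omega\lambda^2-\frac{\gamma^2}{\omega}-\frac{(p-\gamma)^2}{p}=1-p^2-\omega\lambda^2-\omega p\mu^2>\delta . \]
The gap persists for nearby types. Given its type, $y'$ is generated by random permutations of the positions inside and outside the support of $x$, and by random signs outside it. A transposition or a sign change alters
$d_1(y,y')$ by at most $4$, so the Azuma-Hoeffding inequality gives the required estimate. \eop

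\section{Comparison with earlier bounds}
The bound $T(n,d)\le2m$ also follows from the binary Plotkin bound and the inequality $T(n,d)\le A_2(2n,d)$ of \cite{Tol}, where $A_2$ denotes the largest size of a binary code in the Hamming metric. The bounds $2m-1$ in
Theorem~\ref{main}(a) go beyond it. For odd $d$, the second bound in (\ref{old}) is asymptotically halved by Theorem~\ref{diag}.

For $d>n$, the construction of \cite{BG,BGR} uses a single support, and so reduces to a binary code. If $4\nmid d$, the binary Plotkin bound limits such a code to $(d+3)/(j+1)$ words. For fixed $j\ge j_0$ and $n\to\infty$, we get the
following sizes, up to $O(1)$.
\begin{center}
\begin{tabular}{l|c|c|c}
 & binary codes & $T(n,d)$ & upper bound (\ref{old})\\ \hline
$d\equiv2\pmod 4$ & at most $n/(j+1)$ & $n/j$ & $n/j$\\
$d$ odd & at most $n/(j+1)$ & $n/(j+\frac12)$ & $n/j$
\end{tabular}
\end{center}
We have not computed $j_0$ or $r_0$, and we do not determine $T(n,d)$ in general for $0<j<j_0$. For $j\geq j_0$, odd $d$ and $0<r<r_0$, we leave the choice between $2m-1$ and $2m$ open, apart from the cases in
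Theorem~\ref{main}(a). Theorem~\ref{gv} does not change the exponent of the lower bound in \cite{Tol}.

\section*{Appendix A: Proof of Theorem~\ref{real}}
We first find a solution with signed multiplicities, and then absorb its negative part in a multiple of $L$. This plan goes back to Graver and Jurkat \cite{GJ} and Wilson \cite{Wil}. The work lies in keeping the multiple bounded as
$M$ grows.

For distinct indices $x,x',y,y'$, we call the matrix
\[ P=(e_x-e_{x'})(e_y-e_{y'})^T+(e_y-e_{y'})(e_x-e_{x'})^T \]
a {\em square}. Suppose that the order is even, and let $w$ vanish on these four indices and be balanced on the others. Then the vectors $f_{\sigma\tau}=w+\sigma(e_x-e_{x'})+\tau(e_y-e_{y'})$ are balanced, and
\begin{equation}\label{square}
4P=\sum_{\sigma,\tau=\pm1}\sigma\tau\,f_{\sigma\tau}f_{\sigma\tau}^T.
\end{equation}

\begin{lem}\label{lattice}
A symmetric integer matrix with zero diagonal and zero row sums is an integer combination of squares. An admissible matrix of even order is an integer combination of matrices $bb^T$ with $b$ balanced. If the order is bounded and the entries
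are at most $t\geq1$ in absolute value, the coefficients can be taken to be $O(t)$.
\end{lem}
\pf As long as four indices remain, one row can be cleared with squares, since it is an integer combination of vectors $e_y-e_{y'}$. We then discard its index. On three or fewer indices, zero row sums force the matrix to vanish.

Given an admissible matrix, subtract a multiple of some $bb^T$ to clear its diagonal. The result is $2\cut(S)$ modulo $4$, and $|S|$ is even because the row sums vanish. If balanced vectors $b,b'$ differ exactly on $\{x,y\}$, then
$bb^T-b'b'^T\equiv2\cut(\{x,y\})\pmod4$. So we can make all entries divisible by $4$, and then use the first statement and (\ref{square}). The bound on the coefficients follows from these steps. \eop

\begin{lem}\label{coarse}
For every odd $k\ge3$ there are ternary $k\times N$ matrices $Y$ and $F$, with $N\le3c^3k$, such that in each position exactly one of them is nonzero, $YY^T=c(kI-J)$, and $FF^T$ is a multiple of $I$.
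\end{lem}
\pf Write $k=q_1\cdots q_t$ as a product of powers of distinct primes, with $q_1$ the largest factor. Then $q_1\ge t$. Put $k_\ell=q_{\ell+1}\cdots q_t$, and let $y_1,\dots,y_{cq_1}$ be the columns of $H(q_1,cq_1)$. Let $u_1=(1)$. For $\ell\ge2$, let
$a_\ell=q_2\cdots q_{\ell-1}$ and $u_\ell=y_\ell\otimes\one_{a_\ell}$. For $1\le\ell\le t$, the matrices
\[ Y_\ell=\one_{q_1\cdots q_{\ell-1}}\otimes R_{q_\ell}\otimes H(k_\ell,ck_\ell),\qquad F_\ell=u_\ell\otimes I_{q_\ell}\otimes H(k_\ell,ck_\ell) \]
have complementary supports. We juxtapose them to start $Y$ and $F$. The matrices
\[ Y_\ell Y_\ell^T=c\,\bigl(k_{\ell-1}\,J\otimes I_{k_{\ell-1}}-k_\ell\, J\otimes I_{k_\ell}\bigr) \]
add up to $c(kI-J)$.

We now append binary columns to $F$, and equally many zero columns to $Y$. For $\ell\ge2$, we have $F_\ell F_\ell^T=ck_\ell\,y_\ell y_\ell^T\otimes J_{a_\ell}\otimes I_{k_{\ell-1}}$. Let $H'$ be $H(a_\ell,ca_\ell)$ without its first column, and append
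\[ u_\ell\otimes H(k_{\ell-1},2ck_{\ell-1}-ck_\ell)\quad\text{and}\quad y_\ell\otimes H'\otimes H(k_{\ell-1},2ck_{\ell-1}). \]
Together with $F_\ell$, these contribute $2c^2k_1\,y_\ell y_\ell^T\otimes I_{k_1}$ to $FF^T$. For each $i\notin\{2,\dots,t\}$, append $y_i\otimes H(k_1,2c^2k_1)$. As $F_1F_1^T=ck_1I$, we obtain $FF^T=(2c^3k+ck_1)I$. The length $N$ is the diagonal entry of
$YY^T+FF^T$. \eop

\noindent{\bf Proof of Theorem~\ref{real}.}
From here on, implied constants may depend on $\beta$. Let $h$ be the given block size. Fix a multiple $g=O(1)$ of $32ch$ with $g\ge\max(\beta,3c^2+7)$. If $M<4g$, put all indices in $U$. Otherwise, coarsen the layout to an odd number $k\ge3$ of blocks of size $g$, with
$g\le u:=|U|<3g$. Note that $u$ is even.

Let $\mathcal R$ be the set of matrices $XX^T$, where $X$ has zero or more columns, all of them balanced. It is closed under addition, and its elements are admissible. A {\em piece} is an element of $\mathcal R$ that is uniform for the new layout and has entries $O(M)$, and $O(1)$
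between different parts. We prove two claims.
\begin{quote}
{\em Claim 1.} For every piece $E$ there is a positive integer $j_1=O(1)$ with $j_1L-E\in\mathcal R$.\\
{\em Claim 2.} Every admissible matrix that is $O(1)$-tame for the original layout is a difference of two pieces.
\end{quote}
These imply the theorem. Indeed, Claim~1 with $E=0$ gives $j_*=O(1)$ with $j_*L\in\mathcal R$. Let $t=\lfloor j/j_*\rfloor$. By Claim~2, $G-tj_*L=E^+-E^-$ for pieces $E^\pm$. Choose $j_1$ for $E^-$ as in Claim~1. Then $j_1L\in\mathcal R$ as well, and for $t\ge j_1$,
\[ G=E^++(j_1L-E^-)+(j_*-1)j_1L+(t-j_1)j_*L\in\mathcal R. \]

If $M<4g$, then Claim~2 is Lemma~\ref{lattice}. Claim~1 then holds because the sum of $bb^T$ over all balanced $b$ is a positive integer multiple of $L$. So let $M\ge4g$.

\medskip\noindent{\em Four kinds of pieces.} Let $b$ and $v$ be balanced vectors of lengths $g$ and $u$. For a uniform matrix, we denote its submatrix between two distinct blocks by $K$.
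\begin{enumerate}
\item The single column equal to $b$ on every block and to $v$ on $U$ gives a piece $E_1$ with $K=bb^T$.
\item Let $4\mid N$ and $c(k+1)\le N=O(k)$, and let $h_0,\dots,h_k$ be the rows of $H(k+1,N)$. Put $vh_0$ on $U$ and $bh_i$ on block $i$. This gives $E_2=N(vv^T\oplus(I_k\otimes bb^T))$. Deleting the first column shows that $E_2-E_1$ is a piece too.
\item Let $a$ be any binary vector of length $g$, and take $Y,F$ from Lemma~\ref{coarse}. Put $Y\otimes a\pm F\otimes b$ on the blocks and $\pm v\one^T$ on $U$, and juxtapose the four choices of signs. The columns are balanced, because $YY^T\one=0$. This gives a piece $E_3$ with diagonal at most
$12c^3k$, with $K=-4c\,aa^T$, and with zeros between $U$ and the blocks.
\item Let $A$ have its rows indexed by one block and $U$. Let it have zero row sums and $\nu=O(1)$ columns, all balanced; thus $\nu$ is even. Let $C$ consist of the first $k$ rows of a conference matrix of order $N$, where $k\le N<2k$. For each $i\le N$, form $\nu$ columns as follows. On each block
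$i'\ne i$, put $C_{i'i}\,b\one^T$. If $i\le k$, put $A$ on block $i$ and $U$. If $i>k$, put $v$ and $-v$ equally often on $U$. As $A\one=0$ and $C$ has orthogonal rows, the resulting piece is
\[ E_4=\sum_{i=1}^k(AA^T)_i+\nu\bigl((N-k)vv^T\oplus(N-1)(I_k\otimes bb^T)\bigr), \]
where the subscript $i$ means that the matrix is placed on block $i$ and $U$. It has $K=0$ and diagonal at most $2\nu k$.
\end{enumerate}

\noindent{\em Proof of Claim 1.} Let the group $\Gamma=S_g\times S_u$ permute the positions in all blocks simultaneously, and the elements of $U$. Write $\bar E$ for the average of $E$ over $\Gamma$. For a piece $E$, both $|\Gamma|\bar E$ and $|\Gamma|\bar E-E$ lie in $\mathcal R$. Since its row sums
vanish, an averaged piece is determined by a quadruple $(n,p,q,q')$. Here $n$ is the diagonal entry, $p$ is the entry between $U$ and a block, and $K=qJ+q'(gI-J)$.

In $E_3$ take $a=\one$. In $E_4$ take $A=(x,-x)$, where $x$ equals $-1$ on the block and has sum $g$ on $U$. The quadruples are
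\begin{align*}
L&:(M-1,-1,-1,0), & \bar E_1&:(1,0,0,\tfrac1{g-1}), & \bar E_2&:(N,0,0,0),\\
\bar E_3&:(n_3,0,-4c,0), & \bar E_4&:(n_4,-\tfrac{2g}u,0,0),
\end{align*}
with $n_3\le12c^3k$ and $n_4\le4k$. Let $\bar E$ have quadruple $(n,p,q,q')$, so that $n=O(k)$ and $p,q,q'=O(1)$. For an integer $s\ge|p|+|q|$, subtract from $sL-\bar E$ the matrix
\[ \frac{s+q}{4c}\,\bar E_3+\frac{(s+p)u}{2g}\,\bar E_4+(g-1)|q'|\,\bar E', \]
where $E'=E_1$ if $q'<0$, and $E'=E_2-E_1$ otherwise. What remains has quadruple $(n_*,0,0,0)$, with
\[ n_*\ge s(g-3c^2-6)k-O(k)\ge sk-O(k). \]
The error term does not depend on $s$. Choose a positive $s=O(1)$ with $n_*\ge c(k+1)$. The number $n_*$ and the three coefficients have a bounded common denominator. Let $\mu$ be $4|\Gamma|$ times this denominator. Then $\mu$ times the remainder is $|\Gamma|\bar E_2$, with
$N=\mu n_*/|\Gamma|$. Hence $\mu sL-\mu\bar E\in\mathcal R$. Adding $\mu\bar E-E\in\mathcal R$ proves the claim.

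\medskip\noindent{\em Proof of Claim 2.} We reduce the given matrix $E$ to zero by adding and subtracting $O(1)$ pieces.

First we clear $K$. It is symmetric and has constant diagonal. Applying (\ref{triple}) to indices in three different blocks shows that it is consistent. By the coarsening, its row sums are divisible by $g/h$, and hence by $32c$. The binary vectors $a$ with sum $2$ generate a lattice that
contains all $2(e_x-e_y)$, and hence contains $4\mathbb Z^g$. For such $a$ we have $aa^T\one=2a$. So there is a bounded integer combination $K'$ of matrices $aa^T$ with $4cK'\one=K\one$. The matrix $K-4cK'$ is admissible, so by Lemma~\ref{lattice} it is a bounded integer combination of matrices
$bb^T$ with $b$ balanced. Thus pieces $E_3$ and $E_1$ reduce $K$ to zero.

Now (\ref{triple}) shows that the diagonal of $E$ is divisible by $4$. So $E\equiv2\cut(S)\pmod4$. As $K=0$, we can take $S\subseteq U$, and $|S|$ is even because the row sums vanish. Differences of pieces $E_1$, with the same $b$ and with vectors $v$ differing in two positions, make all entries
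divisible by $4$. A difference of two pieces $E_2$ then clears the diagonal. We are left with $4W$, where $W$ is a uniform integer matrix with zero diagonal, zero row sums and $K=0$.

Let $P$ be a square on one block and $U$. The pieces $E_4$ for
\[ A=(f_{++},f_{--},-f_{+-},-f_{-+})\quad\text{and}\quad A=(f_{+-},f_{-+},-f_{+-},-f_{-+}) \]
differ by $4\sum_iP_i$, by (\ref{square}). We use these differences to clear the submatrix of $W$ between a block and $U$. Its entries are $O(1)$. Its total is even, as we see by adding the row sums over a block. Squares with one or three indices in $U$ move a unit within any row or column of this
submatrix, and a square with $x,y'\in U$ and $x',y\notin U$ changes its total by $2$. So $O(1)$ squares suffice.

Now $W=W_U\oplus(I_k\otimes W_B)$, with entries $O(k)$. By Lemma~\ref{lattice}, $W_U$ and $W_B$ are sums of $O(1)$ terms $tP$, with $t=O(k)$ and $P$ a square. If $4\mid t$, then (\ref{square}) expresses the corresponding term of $4W$ by four differences of pieces $E_2$ whose lengths differ by $t$. Here we
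keep $b$ fixed for a square in $U$, and $v$ fixed for a square in a block. The residue of $t$ modulo $4$ is removed by pieces $E_1$ and (\ref{square}) for a square in $U$, and by pieces $E_4$ for a square in a block. \eop

\section*{Appendix B: Proof of Proposition~\ref{Z}(b)}
Let $\kappa=2^t$ be the least power of two with $\kappa\ge\max(k,4)$. Let $V=\mathbb F_4^s$, where $s$ is the least integer with $4^s\ge(100+c)\kappa$. We construct a matrix whose upper rows are indexed by $V$, and whose lower rows are indexed by the $\kappa$ leaves of the complete binary tree of depth $t$. The
inner products between upper and lower rows will telescope along the paths of the tree.

\medskip\noindent{\em The upper half.} Consider the projective space of nonzero linear forms on $V$. Starting from the root, we assign a point $\xi_a$ to each node $a$. For a node $a$ with parent $a'$, choose a line through $\xi_{a'}$ that contains no other point of an earlier line, and let $\xi_a\ne\xi_{a'}$ be a point
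on it. This is possible, because $(4^{s-1}-1)/3>8\kappa$ lines pass through $\xi_{a'}$, while the earlier lines contain fewer than $8\kappa$ other points. The points $\xi_a$ are distinct, and every point lies on at most three chosen lines.

Each linear form $\xi$ gives a character $v\mapsto(-1)^{\operatorname{Tr}\xi(v)}$ of $V$. Let $\phi_a$ be the sum of the three characters belonging to the point $\xi_a$. It equals $3$ on the kernel of $\xi_a$, and $-1$ elsewhere.

The function $\phi_a-\phi_{a'}$ factors through the surjection $(\xi_a,\xi_{a'}):V\to\mathbb F_4^2$. On $\mathbb F_4^2$ it takes each of the values $\pm4$ three times, and the value $0$ ten times. Hence
\[ \phi_a-\phi_{a'}=2(f_a+f'_a), \]
where $f_a$ and $f'_a$ come from balanced functions on $\mathbb F_4^2$. A permutation of the $16$ points turns a nontrivial character into any given balanced function. So each of $f_a,f_a'$ belongs to a set of $15$ binary vectors with the same sum of outer products as the $15$ characters of the line through $\xi_a$ and
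$\xi_{a'}$. For the root $o$, put $f_o=(\phi_o-1)/2$. It comes from a column of the Hadamard matrix $2I-J$ of order $4$. So it belongs to a set of four binary vectors with the same sum of outer products as the trivial character and the three characters of $\xi_o$.

Form a list consisting of $f_o$, all $f_a$ and $f_a'$ with $a\neq o$, and the three characters of each leaf. It has $7\kappa-3$ members. To account for it, we have used each character at most seven times. Starting from eight copies of all characters, we can therefore extend the list, by $\nu=8|V|-7\kappa+3$ further binary
vectors, to a list with $\sum ff^T=8|V|I$. Note that $4\mid\nu+1$ and $\nu+1\ge c\kappa$.

\medskip\noindent{\em The lower half.} For $1\le\ell<t$, let $h_\ell$ be the column of length $2^{t-\ell}$ with first half $1$ and second half $-1$, and let $h_t=(1)$. For a node $a$ at depth $\ell\ge1$, let $g_a^\pm$ be the corresponding column of
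\[ I_{2^\ell}\otimes\one\pm C_\ell\otimes h_\ell . \]
These vectors are binary, and $g_a^++g_a^-$ is twice the indicator of the set of leaves below $a$. Put $B_\ell=I_{2^\ell}\otimes J$. For $\ell<t$ we have $I\otimes h_\ell h_\ell^T=2B_{\ell+1}-B_\ell$, so the outer products of the vectors $g_a^\pm$ at depth $\ell$ add up to
\[ 2B_\ell+2(2^\ell-1)(2B_{\ell+1}-B_\ell)=2(2^{\ell+1}-2)B_{\ell+1}-2(2^\ell-2)B_\ell . \]
At depth $t$ they add up to $2\kappa I$. The total over all depths is $4(\kappa-1)I$.

\medskip\noindent{\em The matrix.} Each vector $f$ of the extended list is the upper half of two columns. Their lower halves $g,g'$ are as follows.
\begin{center}
\begin{tabular}{l|l}
$f$ & $g,\ g'$\\ \hline
$f_o$ & $\one,\ \one$\\
$f_a$ or $f_a'$, for $a\ne o$ & $g_a^+,\ g_a^-$\\
a character of the leaf $y$ & $-C_te_y,\ (C_t-I)e_y$\\
the $i$-th further vector & plus and minus column $i+1$ of $H(\kappa,\nu+1)$
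\end{tabular}
\end{center}
The length is $16|V|=O(k)$. The upper rows are binary and orthogonal. Each lower row has three zeros, and each column has at most one. As $C_t$ is skew-symmetric, the Gram matrix of the lower rows is
\[ 2J+8(\kappa-1)I+3(2\kappa-1)I+2\bigl((\nu+1)I-J\bigr), \]
which is diagonal. The inner products of the upper rows with the lower row $y$ form the vector
\[ \sum_f(g_y+g'_y)f=(\phi_o-\one)+\sum_a(\phi_a-\phi_{a'})-\phi_y=-\one, \]
where $a$ runs over the nodes other than $o$ on the path from $o$ to $y$.

Finally, negate columns so that one upper row becomes $\one^T$. Any $k$ other upper rows and any $k$ lower rows then form $Z_3$. \eop

\begin{thebibliography}{99}
\bibitem{BG} N. Bitouz\'e and A. Graell i Amat, ``Coding for a non-symmetric ternary channel,'' {\em Proc. Information Theory and Applications Workshop}, 2009.
\bibitem{BGR} N. Bitouz\'e, A. Graell i Amat and E. Rosnes, ``Error correcting coding for a non-symmetric ternary channel,'' {\em IEEE Trans. Inform. Theory} 56 (2010); arXiv:0911.1072.
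\bibitem{Tol} L. Tolhuizen, ``Bounds for codes for a non-symmetric ternary channel,'' arXiv:1004.1511, 2010.
\bibitem{MS} F.J. MacWilliams and N.J.A. Sloane, {\em The Theory of Error-Correcting Codes}, North-Holland, 1977.
\bibitem{dLG} W. de Launey and D.M. Gordon, ``A remark on Plotkin's bound,'' {\em IEEE Trans. Inform. Theory} 47 (2001).
\bibitem{dLL} W. de Launey and D.A. Levin, ``A Fourier-analytic approach to counting partial Hadamard matrices,'' {\em Cryptogr. Commun.} 2 (2010); arXiv:1003.4003.
\bibitem{You} C. Young, ``An asymptotic form of the Hadamard conjecture,'' arXiv:2612.12372, 2026.
\bibitem{Ran} R.A. Rankin, ``The closest packing of spherical caps in $n$ dimensions,'' {\em Proc. Glasgow Math. Assoc.} 2 (1955).
\bibitem{JV} T. Jiang and A. Vardy, ``Asymptotic improvement of the Gilbert-Varshamov bound on the size of binary codes,'' {\em IEEE Trans. Inform. Theory} 50 (2004).
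\bibitem{KLT} J. Kim, H. Liu and T. Tran, ``Exponential decay of intersection volume with applications on list-decodability and Gilbert-Varshamov type bound,'' {\em IEEE Trans. Inform. Theory} 69 (2023).
\bibitem{AKS} N. Alon, M. Krivelevich and B. Sudakov, ``Coloring graphs with sparse neighborhoods,'' {\em J. Combin. Theory Ser. B} 77 (1999).
\bibitem{GJ} J.E. Graver and W.B. Jurkat, ``The module structure of integral designs,'' {\em J. Combin. Theory Ser. A} 15 (1973).
\bibitem{Wil} R.M. Wilson, ``The necessary conditions for $t$-designs are sufficient for something,'' {\em Utilitas Math.} 4 (1973).
\end{thebibliography}
\end{document}
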